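# Maximizing Sum Rates Beyond Quasi-Invertibility: A Weaker Convexity Condition and an Asymptotically Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted sum rate maximization under power budget and interference temperature constraints is NP-hard. Zheng and Tan showed that it is convex when every constraint has a nonnegative quasi-inverse matrix. We obtain an exact convex reformulation and a polynomial-time algorithm under a strictly weaker condition, which allows nonconvex rate regions and individual power and interference limits. We then study networks with per-user power limits in which every signal-to-noise ratio is at least $S$ and every user receives, and causes in a weighted sense, a total interference-to-noise ratio of at most $I$. Our condition holds when $S\ge(1+I)^2(1+\sqrt{1+I})^2$, a bound asymptotic to $I^3$. Both the exponent and the leading constant are optimal unless P = NP. For fixed $\delta\in(0,1/2)$, large $I$ and $I^2\le S\le(1-\delta)I^3$, the optimal value is NP-hard to approximate within a small constant times $I^4/S^2$, even with equal weights. For $S\ge20(1+I)^2$, we give an algorithm, polynomial for fixed $S$ and $I$, with additive error at most $60(1+I)^4/S^2$.**

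***Index Terms*—Optimization, power control, cognitive radio networks, nonnegative matrix theory, computational complexity.**

## I. Introduction

Users that share a band in a cognitive radio network must respect their own power budgets and the interference limits of the primary receivers. Choosing the powers that maximize the weighted sum rate under these constraints is a basic problem of spectrum sharing. It is NP-hard in general [2], so it matters where its tractable instances end.

Geometric programming solves the high-SINR approximation of the problem [3]. Global methods solve the problem itself, but have no polynomial bound on their running time [4], [5]. The closest work to ours is that of Zheng and Tan [1], which extends a result of [6] for a total power constraint. Their Theorem 1 and Corollary 1 reformulate the problem in the rate domain and show that it is convex if certain quasi-inverse matrices are nonnegative. More recently, the authors of [7] gave convexity conditions based on inverse Z-matrices for models with self-interference, and an algorithm for such convex problems was developed in [8]. These conditions make the entire rate region convex.

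Weak interference has been studied along other lines. Channel conditions for polynomial-time solvability of multicarrier problems are given in [9]. For two users, the sum rate is concave in the powers in the noisy-interference regime [10], which reads $\mathrm{SNR}\ge4\,\mathrm{INR}(1+\mathrm{INR})^2$ in the symmetric case. For many users, a condition of the form $\mathrm{SNR}\ge\mathrm{INR}^2$ makes the generalized degrees-of-freedom problem a linear program [11], [12]. To our knowledge, the interference level at which the exact problem becomes hard has not been determined.

We make three contributions.

1) We weaken the assumption of [1], for any number of linear power and interference temperature constraints (Theorem 1). We first bound the optimal rates from below, and then prove convexity only above that bound. Corollary 1 gives explicit tests.
2) For per-user power limits, with SNR at least $S$ and total INR at most $I$ as defined in (11), the tests succeed above a threshold asymptotic to $I^3$ (Corollary 2). For large $I$, the problem is NP-hard at $S=(1-\delta)I^3$ (Theorem 2).
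3) For the same networks, with $I$ large and $20(1+I)^2\le S\le(1-\delta)I^3$, the best additive error attainable in polynomial time has order $I^4/S^2$, unless P = NP (Theorems 2 and 3).

Section II gives the model and Section III the reformulation. Section IV treats the tractable cases, and Section V treats hardness and approximation. Section VI contains an example and Section VII concludes. The proofs are in the Appendix.

Vectors and matrices are boldfaced, and inequalities between them hold entrywise. We write $\rho(\cdot)$ for the spectral radius and $\mathbf I$ for the identity. Logarithms are natural. In statements about complexity the data are rational. A problem is *solvable in polynomial time* if a feasible point within $\epsilon$ of the optimal value can be found in time polynomial in the input length and $\log(1/\epsilon)$.

## II. System Model

There are $L$ links, and each receiver treats interference as noise. As in [1], the cross gains $\mathbf F\ge\mathbf 0$ and the noise powers $\mathbf v>\mathbf 0$ are normalized by the direct gains, and $F_{ll}=0$. We do not assume that $\mathbf F$ is irreducible. A power vector $\mathbf p\ge\mathbf 0$ produces the interference temperatures, SINRs and rates

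$$\mathbf q=\mathbf{Fp}+\mathbf v,\qquad \gamma_l=p_l/q_l,\qquad r_l=\log(1+\gamma_l).\tag{1}$$

The constraints are $\mathbf a_k^\top\mathbf p\le\bar p_k$ and $\mathbf b_m^\top\mathbf q\le\bar q_m$, where $\mathbf a_k,\mathbf b_m\ge\mathbf 0$, $\bar p_k>0$ and $\bar q_m>\mathbf b_m^\top\mathbf v$. List the vectors $\mathbf a_k/\bar p_k$ and $\mathbf F^\top\mathbf b_m/(\bar q_m-\mathbf b_m^\top\mathbf v)$ as $\mathbf h_1,\dots,\mathbf h_N$. The feasible set, which we assume bounded, is

$$\mathcal X=\{\mathbf p\ge\mathbf 0:\ \mathbf h_i^\top\mathbf p\le1,\ i=1,\dots,N\}.\tag{2}$$

Let $\mathcal X_i$ be the face on which the $i$th constraint is tight, and put $\mathbf B_i=\mathbf F+\mathbf v\mathbf h_i^\top$. These are the matrices $\mathbf B_k$ and $\mathbf D_m$ of [1].

Write $\mathbf\Gamma=\operatorname{diag}(\boldsymbol\gamma)=\operatorname{diag}(e^{\mathbf r}-\mathbf 1)$. By (1), $\mathbf{F\Gamma q}<\mathbf q$, so $\rho(\mathbf{\Gamma F})<1$ and the powers are recovered as

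$$\mathbf p(\mathbf r)=(\mathbf I-\mathbf{\Gamma F})^{-1}\mathbf{\Gamma v}=\sum_{k\ge0}(\mathbf{\Gamma F})^k\mathbf{\Gamma v}.\tag{3}$$

The rate region $\mathcal R$ therefore consists of the $\mathbf r\ge\mathbf 0$ with $\rho(\mathbf{\Gamma F})<1$ and $\mathbf p(\mathbf r)\in\mathcal X$. It is compact, and by (3) it is downward closed in the nonnegative orthant.

## III. Problem Statement and Reformulation

For a probability vector $\mathbf w>\mathbf 0$, the problem is

$$\text{maximize}\quad f(\mathbf p)=\sum_l w_l\log(1+p_l/q_l)\qquad\text{subject to}\quad\mathbf p\in\mathcal X.\tag{4}$$

We begin with a lower bound on the optimal rates. Let $\hat q_l=\max_{\mathbf p\in\mathcal X}q_l$, let $\omega_i=\sum_{j:h_{ij}>0}w_j$, and define

$$\underline z_j=\frac{w_j}{\sum_l w_lF_{lj}/v_l+\min\{\max_ih_{ij},\ \sum_i\omega_ih_{ij}\}}.\tag{5}$$

Call $\underline{\boldsymbol\gamma}$ an *admissible floor* if $0\le\underline\gamma_l\le\max\{0,\underline z_l/\hat q_l-1\}$ for all $l$. Put $\underline{\mathbf r}=\log(\mathbf 1+\underline{\boldsymbol\gamma})$ and $\underline{\mathbf\Gamma}=\operatorname{diag}(\underline{\boldsymbol\gamma})$.

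*Lemma 1:* Every optimal solution of (4) satisfies $\mathbf p^\star+\mathbf q^\star>\underline{\mathbf z}$. For any admissible floor, $\underline{\mathbf r}\in\mathcal R$ and $\mathbf h_i^\top\mathbf p(\underline{\mathbf r})<1$ for all $i$. Moreover, (4) is equivalent, through (3), to

$$\begin{array}{ll}\text{maximize}&\mathbf w^\top\mathbf r\\ \text{subject to}&\rho(\operatorname{diag}(e^{\mathbf r}-\mathbf 1)\mathbf B_i)\le1,\quad i=1,\dots,N,\\ &\mathbf r\ge\underline{\mathbf r},\end{array}\tag{6}$$

whose feasible set is $\{\mathbf r\in\mathcal R:\mathbf r\ge\underline{\mathbf r}\}$.

Spectral radius descriptions of $\mathcal R$ are known [5]. The purpose of the floor is to remove nonconvex parts of $\mathcal R$ without removing an optimal solution.

## IV. Convexity and Polynomial-time Algorithms

### A. A Weaker Sufficient Condition

The hypothesis of [1] is the following.

*Assumption 1:* For every $i$, the matrix $\widetilde{\mathbf B}_i=(\mathbf I+\mathbf B_i)^{-1}\mathbf B_i$ exists and is nonnegative.

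This covers the case in which each $\mathbf B_i$ is an inverse Z-matrix, as in [7]. Indeed, $\mathbf I+\mathbf B_i^{-1}$ is then a nonsingular M-matrix with inverse $\widetilde{\mathbf B}_i$.

Assumption 1 excludes some standard constraints. Suppose that $L\ge2$, all cross gains are positive, and $h_{ij}=0$ for some $i$ and $j$. If $\widetilde{\mathbf B}_i\ge\mathbf 0$, the $(j,j)$ entry of $\mathbf B_i=(\mathbf I+\mathbf B_i)\widetilde{\mathbf B}_i$ forces column $j$ of $\widetilde{\mathbf B}_i$ to vanish. Column $j$ of $\mathbf B_i$ then vanishes too, which is impossible. So in such a network, one individual power limit or one individual interference limit violates the assumption.

To weaken it, we replace $\mathbf I+\mathbf B_i$ by a free change of basis.

*Assumption 2:* There are an admissible floor and, for every $i$, an invertible matrix $\mathbf T_i$ with the following properties. The matrices

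$$\mathbf C=(\mathbf I+\underline{\mathbf\Gamma})\mathbf B_i\mathbf T_i^{-1},\qquad\mathbf A=\mathbf I-(\mathbf I-\underline{\mathbf\Gamma}\mathbf B_i)\mathbf T_i^{-1}\tag{7}$$

are nonnegative, and $A_{lj}>0$ whenever $C_{lj}>0$. With $\Pi_{lj}=C_{lj}-C_{lj}^2/A_{lj}$ and the convention $0/0=0$,

$$\mathbf T_i\mathbf p>\mathbf 0\quad\text{and}\quad\mathbf\Pi\mathbf T_i\mathbf p\ge\mathbf 0\qquad\text{for all }\mathbf p\in\mathcal X_i.\tag{8}$$

For a given floor and given $\mathbf T_i$, condition (8) is checked by linear programming. Assumption 1 is the special case $\underline{\boldsymbol\gamma}=\mathbf 0$, $\mathbf T_i=\mathbf I+\mathbf B_i$. There $\mathbf A=\mathbf C=\widetilde{\mathbf B}_i$, $\mathbf\Pi=\mathbf 0$, and $\mathbf T_i\mathbf p=\mathbf p+\mathbf q$ on $\mathcal X_i$.

*Theorem 1:* Under Assumption 2, the feasible set of (6) is convex, and Algorithm 1 solves (4) in polynomial time.

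*Algorithm 1 (Polynomial-time Algorithm):*

1) Compute $\hat{\mathbf q}$ by linear programming, and take the largest admissible floor.
2) Solve (6) by the ellipsoid method.
3) Round the resulting rates down and output the powers (3).

The algorithm does not need the matrices $\mathbf T_i$. Theorem 1 contains the convexity and solvability conclusions of [1, Corollary 1], with the constraint $\mathbf r\ge\mathbf 0$ made explicit. Section VI shows that it also applies to nonconvex rate regions.

### B. Explicit Tests

The choice $\mathbf T_i=\mathbf I+\mathbf c\mathbf h_i^\top$ acts on every face $\mathcal X_i$ as the same shift $\mathbf p\mapsto\mathbf p+\mathbf c$. It therefore handles all constraints at once.

*Corollary 1:* Assumption 2 holds if there are an admissible floor $\underline{\boldsymbol\gamma}>\mathbf 0$ and a vector $\mathbf c>\mathbf 0$ with $\mathbf{Fc}<\mathbf v$ and

$$\hat q_l\left(\frac1{(\mathbf v-\mathbf{Fc})_l}+\frac{\underline\gamma_l}{c_l}\right)\le1+\underline\gamma_l\qquad\text{for all }l.\tag{9}$$

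In particular, it holds if, for some $I>0$,

$$\hat{\mathbf q}\le(1+I)\mathbf v\qquad\text{and}\qquad\underline{\mathbf z}\ge\big(\sqrt I+\sqrt{1+I}\big)^2\hat{\mathbf q}.\tag{10}$$

Condition (9) is convex in $\mathbf c$. The first inequality in (10) is the kind of bound that interference temperature constraints impose.

Now consider individual limits $p_l\le\bar p_l$. Let $S_l=\bar p_l/v_l$ and $I_{lj}=F_{lj}\bar p_j/v_l$ be the SNRs and INRs at full power. For $S,I>0$, let $\mathcal N(S,I)$ be the class of instances, with any number of users, that have only these constraints and satisfy

$$S_l\ge S,\qquad\sum_jI_{lj}\le I,\qquad\sum_lw_lI_{lj}\le Iw_j\qquad\text{for all }l,j.\tag{11}$$

With equal weights, $I$ bounds the total INR that a user receives and the total INR that it causes. From now on, $J=1+I$.

*Corollary 2:* Take an instance in $\mathcal N(S,I)$ and add any further constraints whose vectors satisfy $\sum_ih_{ij}\bar p_j\le\sigma w_j$ for all $j$, where the sum is over the added constraints. Assumption 2 holds if

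$$S\ge J(J+\sigma)\big(1+\sqrt J\big)^2.\tag{12}$$

In particular, (4) is solvable in polynomial time on $\mathcal N(S,I)$ when $S\ge J^2(1+\sqrt J)^2$. This bound is $I^3+O(I^{5/2})$ as $I\to\infty$.

## V. Hardness and Approximation Below the Threshold

The next theorem shows that, unless P = NP, no other method improves the leading term in Corollary 2.

*Theorem 2:* For every $\delta\in(0,1/2)$ there are $I_\delta,c_\delta>0$ with the following property. Fix rationals $I\ge I_\delta$ and $S$ with $I^2\le S\le(1-\delta)I^3$. Then it is NP-hard to approximate the optimal value of (4) on $\mathcal N(S,I)$ within the additive error $c_\delta I^4/S^2$. This holds even with equal weights and positive cross gains.

*Remark 1:* The proof of Corollary 2 makes the left side of (9) at most $(1+\sqrt J)^2$ when the right side is $S/J^2$. Hence multiplying the right side of (9) by any constant greater than one admits an NP-hard family.

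The order of the error in Theorem 2 can be attained. Put $x_l=p_l/\bar p_l$, $Q_l(\mathbf x)=1+\sum_jI_{lj}x_j$ and $\mu=J^2/S$. Let $\Lambda=\{(1+\mu)^{-k}:0\le k\le k_0\}$, where $k_0$ is the least integer with $(1+\mu)^{-k_0}\le1/(2J)$.

*Algorithm 2 (Approximation Algorithm):* Carry out both maximizations over $\Lambda^L$ by submodular minimization, to accuracy $\mu^2\min_lw_l/2$.

1) Find $\mathbf x^0$ maximizing $g_0(\mathbf x)=\sum_lw_l\log(x_l/Q_l(\mathbf x))$.
2) Find $\mathbf x^1$ maximizing $g_1(\mathbf x)=g_0(\mathbf x)+\sum_lw_lQ_l(\mathbf x)/(S_lx_l^0)$.
3) Output $p_l=\bar p_lx_l^1$.

*Theorem 3:* On $\mathcal N(S,I)$ with $S\ge20J^2$, Algorithm 2 returns a feasible point within $60J^4/S^2$ of the optimal value. Its running time is polynomial in the input length and $S/J^2$.

Step 1 is the high-SINR approximation of [3], whose objective differs from $f$, up to a constant, by $O(\mu)$. Step 2 reduces the loss to $O(\mu^2)$. Its objective need not be concave in $\log\mathbf x$, but it is supermodular.

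## VI. Numerical Example

Take four users with equal weights, $v_l=1$ and $\bar p_l=1296$. Let $F_{13}=F_{23}=1/324$ and $F_{34}=1/162$, with all other cross gains zero. This instance lies in $\mathcal N(1296,8)$. Since $9^2\cdot4^2=1296$, Corollary 2 applies. At full power $\partial f/\partial p_3<0$ and $\partial^2f/\partial p_3^2>0$, so full power is not optimal and $f$ is not concave.

The rate region is not convex either. Consider the rate vectors of the powers $(1296,1296,1,323)$ and $(1296,1296,1,1295)$. To achieve their midpoint, the value of $r_1$ forces $p_3\le1$, and the value of $r_4$ forces $p_4=647$. Then

$$e^{r_3}\le\frac{971}{809}<1.21<\sqrt{\frac{647}{485}\cdot\frac{1619}{1457}},$$

and the last number is the value required at the midpoint. Assumption 1 would make $\mathcal R$ convex, so it fails here. Thus Assumption 2 is strictly weaker.

## VII. Conclusion

Requiring convexity only above a computable rate floor extends the quasi-inverse condition of [1] to individual constraints and to nonconvex rate regions. On the class (11), the resulting test is asymptotically optimal as $I\to\infty$ unless P = NP, with threshold $S\sim I^3$. For large $I$ and $20(1+I)^2\le S\le(1-\delta)I^3$, the approximation error is determined up to a factor depending only on $\delta$. The exact threshold for a fixed finite $I$ remains open.

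## Appendix

### A. Proof of Lemma 1

Let $\mathbf p$ be optimal and put $\mathbf z=\mathbf p+\mathbf q$. The constraints are linear, so there are multipliers $\lambda_i\ge0$ with $\lambda_i=\lambda_i\mathbf h_i^\top\mathbf p$ and

$$\frac{w_j}{z_j}-\sum_lw_lF_{lj}\Big(\frac1{q_l}-\frac1{z_l}\Big)\le\pi_j:=\sum_i\lambda_ih_{ij},\tag{13}$$

with equality when $p_j>0$. Hence $\pi_jp_j<w_j$ for every $j$. It follows that $\sum_i\lambda_i=\sum_j\pi_jp_j<1$, and that $\lambda_i\le\sum_{j:h_{ij}>0}\pi_jp_j<\omega_i$ when $\mathbf h_i\ne\mathbf 0$. Since $\mathcal X$ is bounded, each $j$ has some $h_{ij}>0$. So $\pi_j$ is strictly less than the minimum in (5), and (13) with $q_l\ge v_l$ gives $z_j>\underline z_j$.

Consequently $1+\gamma_l>\underline z_l/\hat q_l$ at an optimum. Thus $\underline{\boldsymbol\gamma}\le t\boldsymbol\gamma$ for some $t\in(0,1)$, and (3) gives $\mathbf p(\underline{\mathbf r})\le t\mathbf p$. This proves the claims about the floor.

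It remains to identify $\mathcal R$. If $\mathbf r\in\mathcal R$, then $\mathbf B_i\mathbf{\Gamma q}=\mathbf B_i\mathbf p\le\mathbf q$ with $\mathbf q>\mathbf 0$, so $\rho(\mathbf\Gamma\mathbf B_i)\le1$. Conversely, suppose that $\mathbf r\ge\mathbf 0$ satisfies these inequalities. For $0<t<1$, the SINRs $t\boldsymbol\gamma$ are attained by a power vector $\mathbf p_t$. If $\mathbf h_i^\top\mathbf p_t>1$, then $t\mathbf\Gamma\mathbf B_i\mathbf p_t\ge\mathbf p_t\neq\mathbf 0$, contradicting $\rho(t\mathbf\Gamma\mathbf B_i)<1$. So $\mathbf p_t\in\mathcal X$, and letting $t\to1$ gives $\mathbf r\in\mathcal R$. ∎

### B. Proof of Theorem 1

*Curvature.* Fix a constraint, drop its index, and put $\varphi(\mathbf r)=\mathbf h^\top\mathbf p(\mathbf r)$. This function is smooth near $\mathcal R$, and $\nabla\varphi\ge\mathbf 0$ on $\mathcal R$ by (3). We claim that, at any $\mathbf r\in\mathcal R$ with $\mathbf r\ge\underline{\mathbf r}$ and $\varphi(\mathbf r)=1$,

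$$\mathbf u^\top\nabla\varphi=0\quad\Longrightarrow\quad\mathbf u^\top\nabla^2\varphi\,\mathbf u\ge0.\tag{14}$$

The argument extends, in infinitesimal form, Kingman's log-convexity of the spectral radius [13].

Define $\mathbf C(\mathbf r)$, $\mathbf A(\mathbf r)$ and $\mathbf\Pi(\mathbf r)$ as in Assumption 2, with $\mathbf\Gamma$ in place of $\underline{\mathbf\Gamma}$. Then $\mathbf C(\mathbf r)=\operatorname{diag}(e^{\mathbf r-\underline{\mathbf r}})\mathbf C$, and $\mathbf E=\mathbf A(\mathbf r)-\mathbf C(\mathbf r)$ does not depend on $\mathbf r$. The entry $\Pi_{lj}=C_{lj}E_{lj}/(C_{lj}+E_{lj})$ is nondecreasing in $C_{lj}$ while the denominator is positive. So the sign conditions and (8) remain true at $\mathbf r$. We now omit the argument $\mathbf r$.

Put $\boldsymbol\zeta=\mathbf{Tp}$. By (1),

$$(\mathbf I-\mathbf A)\boldsymbol\zeta=(\mathbf I-\mathbf{\Gamma B})\mathbf p=(1-\varphi)\mathbf{\Gamma v}.\tag{15}$$

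Let dots denote derivatives in the direction $\mathbf u$, and let $\mathbf U=\operatorname{diag}(\mathbf u)$. Then $\dot{\mathbf A}=\mathbf{UC}$ and $\ddot{\mathbf A}=\mathbf U^2\mathbf C$. Since $\varphi=1$ and $\dot\varphi=0$, (15) gives

$$\boldsymbol\zeta=\mathbf A\boldsymbol\zeta,\qquad\dot{\boldsymbol\zeta}=\mathbf A\dot{\boldsymbol\zeta}+\mathbf{UC}\boldsymbol\zeta.$$

The vector $\boldsymbol\psi^\top=\mathbf h^\top(\mathbf I-\mathbf{\Gamma F})^{-1}\ge\mathbf 0$ satisfies $\boldsymbol\psi^\top\mathbf{\Gamma v}=1$. Hence $\boldsymbol\psi^\top(\mathbf I-\mathbf{\Gamma B})=\mathbf 0$ and $\boldsymbol\psi^\top(\mathbf I-\mathbf A)=\mathbf 0$. Differentiating (15) twice and multiplying by $\boldsymbol\psi^\top$ yields

$$\ddot\varphi=\boldsymbol\psi^\top\big(2\mathbf{UC}\dot{\boldsymbol\zeta}+\mathbf U^2\mathbf C\boldsymbol\zeta\big).$$

Put $y_l=\dot\zeta_l^2/\zeta_l$. By the Cauchy–Schwarz inequality,

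$$y_l\le\sum_{j:A_{lj}>0}\frac{(A_{lj}\dot\zeta_j+u_lC_{lj}\zeta_j)^2}{A_{lj}\zeta_j}=\big(\mathbf{Ay}+2\mathbf{UC}\dot{\boldsymbol\zeta}+\mathbf U^2(\mathbf C-\mathbf\Pi)\boldsymbol\zeta\big)_l.$$

Since $\mathbf\Pi\boldsymbol\zeta\ge\mathbf 0$, we get $\ddot\varphi\ge\boldsymbol\psi^\top(\mathbf I-\mathbf A)\mathbf y=0$. This proves (14).

*Convexity.* Let $\underline{\mathbf r}+\mathbf d^0$ and $\underline{\mathbf r}+\mathbf d^1$ lie in $\mathcal R$, with $\mathbf d^0,\mathbf d^1\ge\mathbf 0$. For $\eta\in(0,1)$ and $t\in[0,1]$, put

$$\mathbf d(t)=(1-t)\mathbf d^0+t\mathbf d^1-\eta t(1-t)(\mathbf d^0+\mathbf d^1).$$

Then $\mathbf d(t)\ge\mathbf 0$ and $\mathbf d''(t)\ge2\eta\,\mathbf d(t)$. Let $\lambda$ be the largest number in $[0,1]$ for which the curve $\underline{\mathbf r}+\lambda\mathbf d(\cdot)$ lies in $\mathcal R$.

Suppose that $\lambda<1$. By compactness, some constraint function $\varphi$ equals one at some point $\underline{\mathbf r}+\lambda\mathbf d(t)$. By (3), $g(s)=\varphi(\underline{\mathbf r}+s\mathbf d(t))$ is a sum of products of nonnegative, nondecreasing convex functions. It is therefore convex on $[0,\lambda]$. Lemma 1 gives $g(0)<1=g(\lambda)$, so $\lambda>0$ and $g'(\lambda)=\mathbf d(t)^\top\nabla\varphi>0$.

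This excludes $t\in\{0,1\}$, where $g\le1$ on all of $[0,1]$. So $t$ is an interior maximizer of $\varphi$ along the curve, and $\mathbf d'(t)^\top\nabla\varphi=0$. By (14), the second derivative along the curve is at least $\lambda\,\mathbf d''(t)^\top\nabla\varphi>0$, a contradiction. Hence $\lambda=1$, and letting $\eta\to0$ proves convexity.

*Running time.* Raising the floor preserves convexity, so the feasible set $\mathcal K$ used in Algorithm 1 is convex. We use the following result [14, Sec. 4.3]. Given a weak membership oracle for a convex body, an inscribed ball and a circumscribed ball, weak linear optimization over the body takes oracle-polynomial time.

For rational $\boldsymbol\gamma\ge\underline{\boldsymbol\gamma}$, the point $\log(\mathbf 1+\boldsymbol\gamma)$ lies in $\mathcal K$ exactly when the linear system $\mathbf p\in\mathcal X$, $\mathbf p=\mathbf\Gamma(\mathbf{Fp}+\mathbf v)$ is feasible. Approximating $e^{\mathbf r}$ by rationals gives the oracle. The bound $\gamma_l\le1/(v_l\max_ih_{il})$ gives the outer ball. For the inner ball, consider the linear program

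$$\max\{t:\ \mathbf p\in\mathcal X,\ \mathbf p-\underline{\mathbf\Gamma}(\mathbf{Fp}+\mathbf v)\ge t\hat{\mathbf q}\}.$$

Its value $t$ has polynomial length, and is positive because the floor is strictly feasible. All SINR vectors between $\underline{\boldsymbol\gamma}$ and $\underline{\boldsymbol\gamma}+t\mathbf 1$ are achievable, which gives the inner ball.

We thus obtain $\mathbf r$ within $\epsilon/3$ of $\mathcal K$, with $\mathbf w^\top\mathbf r$ at least the optimum minus $\epsilon/3$. Choose rationals $\gamma_l\ge0$ with $r_l-2\epsilon/3\le\log(1+\gamma_l)\le\max\{0,r_l-\epsilon/3\}$. Since $\mathcal R$ is downward closed, the powers (3) are feasible and $\epsilon$-optimal. ∎

### C. Proofs of Corollaries 1 and 2

Put $\boldsymbol\nu=\mathbf v-\mathbf{Fc}$, $\mathbf T=\mathbf I+\mathbf{ch}^\top$ and $\hat{\mathbf h}=\mathbf h/(1+\mathbf h^\top\mathbf c)$. Then $\mathbf T^{-1}=\mathbf I-\mathbf c\hat{\mathbf h}^\top$, and

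$$\mathbf C=(\mathbf I+\underline{\mathbf\Gamma})(\mathbf F+\boldsymbol\nu\hat{\mathbf h}^\top),\qquad\mathbf A=\underline{\mathbf\Gamma}\mathbf F+(\mathbf c+\underline{\mathbf\Gamma}\boldsymbol\nu)\hat{\mathbf h}^\top.$$

These matrices are nonnegative and have the same support. When $\mathbf p\in\mathcal X$ and $\mathbf h^\top\mathbf p=1$, the vector $\boldsymbol\zeta=\mathbf{Tp}=\mathbf p+\mathbf c$ is positive, with $\hat{\mathbf h}^\top\boldsymbol\zeta=1$ and $\mathbf F\boldsymbol\zeta=\mathbf q-\boldsymbol\nu$. Apply $(a+a')^2/(b+b')\le a^2/b+a'^2/b'$ to each $C_{lj}^2/A_{lj}$. Writing $\gamma=\underline\gamma_l$, we obtain

$$\begin{aligned}(\mathbf\Pi\boldsymbol\zeta)_l&\ge(1+\gamma)q_l-(1+\gamma)^2\Big(\frac{q_l-\nu_l}{\gamma}+\frac{\nu_l^2}{c_l+\gamma\nu_l}\Big)\\&=\frac{1+\gamma}{\gamma}\Big(\frac{1+\gamma}{1/\nu_l+\gamma/c_l}-q_l\Big).\end{aligned}$$

This is nonnegative by (9), so Assumption 2 holds.

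Under (10), take the largest floor and $\mathbf c=t(\underline{\mathbf z}-\hat{\mathbf q})/I$, with $t=\sqrt I/(\sqrt I+\sqrt J)$. Lemma 1 gives $\underline{\mathbf z}-\hat{\mathbf q}\le\mathbf p^\star$, so $\mathbf{Fc}\le t\mathbf v$. The left side of (9) is at most $J/(1-t)+I/t=(\sqrt I+\sqrt J)^2$. This proves Corollary 1.

For Corollary 2, (5) and (11) give $\underline z_l\ge\bar p_l/(J+\sigma)$ and $\hat q_l\le Jv_l\le J\bar p_l/S$. So $1+\underline\gamma_l=S/(J(J+\sigma))$ defines a positive admissible floor. Take $\mathbf c=t\bar{\mathbf p}/I$ with $t=1/(1+\sqrt J)$. Again $\mathbf{Fc}\le t\mathbf v$, and the left side of (9) is at most $J/(1-t)+1/t=(1+\sqrt J)^2$. Hence (12) implies (9). ∎

### D. Proof of Theorem 2

There is an absolute constant $\varrho_0>0$ such that estimating the maximum cut $\mathrm{MC}$ of a 3-regular graph on $n$ vertices within $\varrho_0n$ is NP-hard [16]. We reduce from this problem. Each vertex gets a user with two almost equally good power levels, and adjacent vertices gain by choosing different levels. Constants in $O(\cdot)$ are absolute.

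*Construction.* By decreasing $\delta$, assume that it is rational. In this proof, put

$$R=(1-\delta/8)I,\quad\mu=R^2/S,\quad\beta=S/R^3,\quad\beta_0=1-\delta/2,\quad W=\lceil4/\delta\rceil,\quad\kappa=1-1/W.$$

Then $\beta<\beta_0<\kappa<1$ and $1/\mu=\beta R<R$. Assume first that $\mu\le\mu_0$. The small constants $\mu_0,\eta>0$, which depend only on $\delta$, are chosen below. So are the rationals $\vartheta\in(0,2)$ and $S'\ge\max\{S,2J\}$, which do not depend on the graph.

Vertex $i$ has four users. Let $x_i,\xi_i\in[0,1]$ be the normalized powers of the first two, and let $s_i$ be the sum of $x_j$ over the neighbors $j$ of $i$.

| User | Unnormalized weight | SNR | Interference plus noise |
|---|---|---|---|
| 1 | $\alpha_1=1+\alpha_3-\mu\vartheta$ | $S'$ | $1$ |
| 2 | $\alpha_2=1$ | $S$ | $1+Rx_i$ |
| 3 | $\alpha_3=\beta_0-\beta$ | $S'$ | $1+x_i/\mu$ |
| 4 | $\alpha_4=W$ | $S'$ | $1+(R\xi_i+\eta\mu s_i)/W$ |

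For $\eta\le1$ and $\mu\le\delta/40$, every received INR is at most $I$. The weighted INR caused by user 2 is $R$. That caused by user 1 is at most $(1+\alpha_3)R+3\mu\le\alpha_1I$. So (11) holds. Users 3 and 4 cause no interference and transmit at full power.

*Reducing the objective.* For users 1, 3 and 4, replace $\log(1+\gamma)$ by $\log\gamma$. This lowers the objective. At an optimum, Lemma 1 gives $x_i\ge1/(2J)$, so these users have SINR at least $S'/(2J)$. The unnormalized optimal value therefore drops by at most $2J(W+3)n/S'$.

Put $W'=W-\mu/R$, $b=W'-\mu x_i+\eta\mu s_i$ and $z=R\xi_i+\mu x_i+\mu/R$. Up to a constant, the terms containing $\xi_i$ equal $\log z-W\log(b+z)$. Their maximum is at $z=b/(W-1)$. For small $\mu$ this gives $R\xi_i\in[0,2]$, which is feasible. Up to a constant, vertex $i$ then contributes

$$-\mu\vartheta\log x_i-\log(1+\beta\mu/x_i)-\alpha_3\log(1+\mu/x_i)-(W-1)\log b.$$

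We have

$$\log b=\log(W'-\mu x_i)+\frac{\eta\mu s_i}{W'}+\frac{\eta\mu^2}{W'^2}\big(x_is_i+O(\mu+\eta)\big).$$

Also $\sum_is_i=3\sum_ix_i$ and $\sum_ix_is_i=3\sum_ix_i^2-\sum_{ij}(x_i-x_j)^2$, where the last sum is over edges. Put $\tau=\eta\mu(W-1)/W'^2$. Up to a constant per vertex and an error $O(\mu\tau(\mu+\eta)n)$, the objective is $\mu\Phi(\mathbf x)$, where

$$\Phi(\mathbf x)=\sum_i\phi(x_i)+\tau\sum_{ij}(x_i-x_j)^2,$$

$$\begin{aligned}\phi(x)={}&-\vartheta\log x-3\eta\frac{W-1}{W'}x-3\tau x^2\\&-\frac1\mu\Big[\log\Big(1+\frac{\beta\mu}x\Big)+\alpha_3\log\Big(1+\frac\mu x\Big)+(W-1)\log\Big(1-\frac{\mu x}{W'}\Big)\Big].\end{aligned}$$

*Two balanced maxima.* For small $\mu$ and $\eta$, and $x\le1/16$, we have $x\phi'(x)\ge\beta_0/(x+\mu)-3\ge3$. On $[1/16,1]$, as $\mu,\eta\to0$, the function $\phi$ converges uniformly in $x$, $\beta$ and $\vartheta$ to

$$\phi_0(x)=-\vartheta\log x-\beta_0/x+\kappa x.$$

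The function $x\phi_0'(x)=\beta_0/x+\kappa x-\vartheta$ decreases up to $m=\sqrt{\beta_0/\kappa}<1$ and increases afterwards. Define $\Delta_0(\vartheta)=\max_{[m,1]}\phi_0-\max_{(0,m]}\phi_0$, and define $\Delta(\vartheta)$ in the same way from $\phi$.

The continuous function $\Delta_0$ is positive at $2\sqrt{\beta_0\kappa}$ and negative at $\beta_0+\kappa$. So it has a zero $\vartheta_0$ strictly between them. At $\vartheta_0$ we have $\phi_0'(m)<0$, and $\phi_0$ has exactly two global maximizers, a point $x_*<m$ and the point $1$. Changing $\vartheta$ adds $(\vartheta-\vartheta_0)\log(1/x)$ to $\phi_0$. Hence $\Delta_0$ is positive below $\vartheta_0$ and negative above it.

Fix $0<\varrho<\min\{m-x_*,1-m\}$. By uniform convergence, there are $\chi>0$ and an interval $\Theta\subset(0,2)$ around $\vartheta_0$ such that the following hold for all small $\mu,\eta$ and all $\beta\in(0,\beta_0)$:

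- $\Delta$ changes sign on $\Theta$.
- For $\vartheta\in\Theta$, we have $\phi(x)\le\min\{\phi(x_*),\phi(1)\}-\chi$ whenever $x$ is at distance at least $\varrho$ from $\{x_*,1\}$.

Fix such a rational $\eta\le\varrho$. Then fix a rational $\mu_0\le\varrho$ so small that all the above holds and $3\tau<\chi$. By continuity, choose a rational $\vartheta\in\Theta$ with $|\Delta(\vartheta)|\le\varrho\tau$.

At a maximizer of $\Phi$, every coordinate is within $\varrho$ of $x_*$ or $1$. Otherwise, moving it to $1$ would gain at least $\chi$ and lose at most $3\tau$. Conversely, we may assign the maximizers of $\phi$ on $(0,m]$ and $[m,1]$ to the two sides of a maximum cut. These two observations give

$$\max\Phi=n\max\phi+\tau\big((1-x_*)^2\,\mathrm{MC}+O(\varrho n)\big).$$

Choose $S'$ with $2J(W+3)/S'\le\varrho\mu\tau$. After the weights are normalized, the optimal value of (4) is

$$c_1+\frac{\mu\tau}{\alpha_1+\dots+\alpha_4}\Big((1-x_*)^2\frac{\mathrm{MC}}n+O(\varrho)\Big),\tag{16}$$

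where $c_1$ does not depend on the graph. The point $x_*$ depends only on $\delta$, so we may take $\varrho$ to be a sufficiently small multiple of $(1-x_*)^2\varrho_0$. The factor in front of the bracket is at least a positive constant, depending only on $\delta$, times $I^4/S^2$. An estimate of (16) within $c_\delta I^4/S^2$ therefore determines $\mathrm{MC}$ within $\varrho_0n$.

This covers $S\ge I^2/\mu_0$. For $I^2\le S<I^2/\mu_0$, use the subclass $\mathcal N(I^2/\mu_0,I)$ and multiply $c_\delta$ by $\mu_0^2$. This is allowed for $I\ge I_\delta=1/((1-\delta)\mu_0)$.

*Equal weights and positive gains.* Scale the weights to integers $k_l$ that are bounded independently of $n$. Replace user $l$ by $k_l$ equally weighted copies with the same SNR. Give each copy of $j$ the INR $I_{lj}/k_j$ at each copy of $l$, so copies of one user do not interfere with each other. Then (11) is preserved. Interference depends only on the mean power of each group, and a rate is concave in the user's own power. Equal powers within each group are thus optimal, and the optimal value is unchanged.

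Finally, replace each $I_{lj}$ with $l\ne j$ by $(1-t)I_{lj}+tI/L$, for a small constant $t>0$. This preserves (11) and changes each rate by at most $tI$. ∎

### E. Proof of Theorem 3

Here $\mu=J^2/S\le1/20$ and $\Lambda\subset[1/(3J),1]$. Put

$$m_j(\mathbf x)=\sum_lw_lI_{lj}x_j/Q_l(\mathbf x).$$

If $\mathbf x/(1+\mu)\le\mathbf x'\le\mathbf x$, then $m_j(\mathbf x)$ and $m_j(\mathbf x')$ differ by a factor of at most $1+\mu$. Call $\mathbf x\in(0,1]^L$ *balanced* if $m_j(\mathbf x)\le(1+6\mu)w_j$ for all $j$, and $m_j(\mathbf x)\ge(1-6\mu)w_j$ whenever $x_j<1$.

*Lemma 2:* Any two balanced points satisfy $\sum_jw_j|1/x_j-1/x_j'|\le25\mu I$.

*Proof:* Let $U=\{j:x_j>x_j'\}$. Since $x_j'<1$ on $U$,

$$\sum_{j\in U}\big(m_j(\mathbf x)-m_j(\mathbf x')\big)\le12\mu\sum_{j\in U}w_j.\tag{17}$$

Fix $l$. Put $u=\sum_{j\in U}I_{lj}x_j$, $u'=\sum_{j\in U}I_{lj}x_j'$, $Q'=Q_l(\mathbf x')$ and $a=Q'-u'\ge1$. Then $Q_l(\mathbf x)\le a+u$. The Cauchy–Schwarz inequality gives $Q'^2\le(a+u)(a+\sum_{j\in U}I_{lj}x_j'^2/x_j)$. Therefore

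$$\frac u{Q_l(\mathbf x)}-\frac{u'}{Q'}\ge\frac a{Q'}\Big(1-\frac{Q'}{a+u}\Big)\ge\sum_{j\in U}I_{lj}\Big(\frac{x_j'}{Q'}\Big)^2\Big(\frac1{x_j'}-\frac1{x_j}\Big).$$

Multiply by $w_l$ and sum over $l$. The left side becomes that of (17). For $j\in U$, the Cauchy–Schwarz inequality and (11) give

$$\sum_lw_lI_{lj}\Big(\frac{x_j'}{Q_l(\mathbf x')}\Big)^2\ge\frac{m_j(\mathbf x')^2}{Iw_j}\ge\frac{0.49\,w_j}I.$$

Hence $\sum_{j\in U}w_j(1/x_j'-1/x_j)\le25\mu I\sum_{j\in U}w_j$. Exchange $\mathbf x$ and $\mathbf x'$ and add. ∎

*The points $\mathbf x^0$ and $\mathbf x^1$ are balanced.* For $g\in\{g_0,g_1\}$, on $[1/(3J),1]^L$,

$$w_j-m_j\le x_j\,\partial_jg\le w_j-(1-3\mu)m_j.$$

A grid step has length at least $\mu/2$ in $\log x_j$. From the computed point, it improves $g$ by at most $\mu^2w_j/2$. If $x_j<1$, the mean value theorem on the upward step gives $m_j\ge(1-\mu)w_j/(1+\mu)$. If $x_j>\min\Lambda$, the downward step gives $m_j\le(1+\mu)^2w_j/(1-3\mu)\le(1+6\mu)w_j$. If $x_j=\min\Lambda$, then $m_j\le Iw_jx_j\le w_j$.

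*Rounding an optimum.* Regard $f$ as a function of $\mathbf x$, let $\mathbf x^\star$ be optimal, and put $e_l=Q_l/(S_lx_l)$. Lemma 1 gives $x_l^\star>(1-\mu)/J$, so $e_l\le2\mu$ at $\mathbf x^\star$. There,

$$x_j\,\partial_jf=\frac{w_j}{1+e_j}-\sum_l\frac{w_lI_{lj}x_j}{(1+e_l)Q_l}$$

is nonnegative, and it is zero if $x_j^\star<1$. Thus $m_j(\mathbf x^\star)\le(1+2\mu)w_j$, and $m_j(\mathbf x^\star)\ge w_j/(1+2\mu)$ if $x_j^\star<1$. Rounding $\mathbf x^\star$ down to the grid therefore gives a balanced point $\hat{\mathbf x}$.

Parametrize the segment from $\log\mathbf x^\star$ to $\log\hat{\mathbf x}$ by $[0,1]$. The initial derivative of $f$ is zero, because coordinates equal to one do not move. Along the segment, $\log(Q_l+S_lx_l)$ is convex and $\log Q_l$ has second derivative at most $\mu^2$. Hence $f(\hat{\mathbf x})\ge f(\mathbf x^\star)-\mu^2/2$.

*The error.* We have $f=\sum_lw_l\log S_l+g_0+\sum_lw_l\log(1+e_l)$, and $e_l\le3\mu$ on the grid. By Lemma 2, every balanced grid point satisfies

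$$\Big|f(\mathbf x)-\sum_lw_l\log S_l-g_1(\mathbf x)\Big|\le\frac{9\mu^2}2+\frac JS\sum_lw_l\Big|\frac1{x_l}-\frac1{x_l^0}\Big|\le29.5\mu^2.$$

Apply this at $\mathbf x^1$ and $\hat{\mathbf x}$, and use $g_1(\mathbf x^1)\ge g_1(\hat{\mathbf x})-\mu^2/2$. The result is $f(\mathbf x^1)\ge f(\mathbf x^\star)-60\mu^2$.

*Running time.* For $i\ne j$, both functions have $\partial_i\partial_jg=\sum_lw_lI_{li}I_{lj}/Q_l^2\ge0$. So $-g$ is submodular on $\Lambda^L$. By [15], such a function has a convex extension, with the same minimum, to the product of $L$ sets of nonincreasing vectors in $[0,1]^{k_0}$. Each value of the extension is a convex combination of at most $Lk_0+1$ grid values, found by sorting. The ellipsoid method [14] minimizes the extension to the required accuracy, and the best of the associated grid points is at least as good. Since $k_0=O(\mu^{-1}\log(2J))$, the running time is as claimed. ∎

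## References

[1] L. Zheng and C. W. Tan, "Maximizing sum rates in cognitive radio networks: Convex relaxation and global optimization algorithms," *IEEE J. Sel. Areas Commun.*, vol. 32, no. 3, 2014.

[2] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[3] M. Chiang, C. W. Tan, D. P. Palomar, D. O'Neill, and D. Julian, "Power control by geometric programming," *IEEE Trans. Wireless Commun.*, vol. 6, no. 7, 2007.

[4] L. Qian, Y. J. Zhang, and J. Huang, "MAPEL: Achieving global optimality for a non-convex wireless power control problem," arXiv:0805.2675.

[5] C. W. Tan, S. Friedland, and S. H. Low, "Nonnegative matrix inequalities and their application to nonconvex power control optimization," *SIAM J. Matrix Anal. Appl.*, vol. 32, no. 3, 2011.

[6] C. W. Tan, M. Chiang, and R. Srikant, "Maximizing sum rate and minimizing MSE on multiuser downlink: Optimality, fast algorithms and equivalence via max-min SINR," *IEEE Trans. Signal Process.*, vol. 59, no. 12, 2011.

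[7] R. L. G. Cavalcante, T. Piotrowski, and S. Stańczak, "Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks," arXiv:2507.23707.

[8] H. Kuroda and R. L. G. Cavalcante, "Sum-rate maximization via convex optimization using subgradient projections onto nonlinear spectral radius constraint sets," arXiv:2602.21592.

[9] P. Tsiaflakis, C. W. Tan, Y. Yi, M. Chiang, and M. Moonen, "Optimality certificate of dynamic spectrum management in multi-carrier interference channels," in *Proc. IEEE ISIT*, 2008.

[10] X. Shang, B. Chen, G. Kramer, and H. V. Poor, "Noisy-interference sum-rate capacity of parallel Gaussian interference channels," arXiv:0903.0595.

[11] C. Geng, N. Naderializadeh, A. S. Avestimehr, and S. A. Jafar, "On the optimality of treating interference as noise," arXiv:1305.4610.

[12] X. Yi and G. Caire, "Optimality of treating interference as noise: A combinatorial perspective," arXiv:1504.00041.

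[13] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, vol. 12, 1961.

[14] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] F. Bach, "Submodular functions: From discrete to continuous domains," *Math. Program.*, vol. 175, 2019.

[16] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999.
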